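# Gradient-Based Nash Equilibrium Seeking under Partial-Decision Information Takes $\Theta(N^2\kappa\log(1/\varepsilon))$ Bits on Every Connected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication $N$ players need to find the Nash equilibrium of a strongly monotone game when they cannot observe each other's actions and access their costs through partial gradients. Let $\kappa$ be the condition number and let $N$ exceed a fixed power of $\kappa$. We prove that reaching a small accuracy $\varepsilon$ requires $\Omega(N^2\kappa\log(1/\varepsilon))$ bits, unless the number of gradient evaluations per player and per digit of accuracy is proportional to $N$. The bound holds for randomized algorithms with arbitrary coding, on every graph, and even with a coordinator that sees all gradient values for free. A quantized primal–dual algorithm with fixed step-sizes attains it on every connected graph, with $O(\kappa\log(1/\varepsilon))$ evaluations per player.

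## 1 Introduction

We study distributed Nash equilibrium (NE) seeking when each player knows only its own cost and talks only to its neighbours. Such games model spectrum sharing, rate control in ad-hoc networks and competition among geographically separated firms. Player $i$ faces the problem

$$\underset{x_i\in\Omega_i}{\text{minimize}}\quad J_i(x_i,x_{-i}),\qquad i=1,\dots,N, \tag{1}$$

but does not see the other actions $x_{-i}$. Salehisadaghiani, Shi and Pavel (2017) showed that an inexact ADMM solves (1) with fixed step-sizes. In their algorithm, and in most of its successors, every player receives an estimate of all $N$ actions at every iteration. The network therefore moves at least of order $N^2$ numbers to update $N$ decisions. This overhead is the main obstacle to using such methods in large games, and their paper lists the reduction of the estimates, for games with networked structure, among its open directions.

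It is not evident that the overhead is necessary. Each player could receive a different small sketch of the profile, refresh its estimate only rarely, or compensate with many local gradient evaluations. Any of these might separate the factor $N^2$ from the number of iterations. *We prove that none of them does, short of a number of gradient evaluations comparable, for fixed $\kappa$, to the size of the Jacobian. On every connected graph the optimal number of bits is*

$$\Theta\big(N^2\kappa\ln(1/\varepsilon)\big). \tag{2}$$

Thus the average player must receive the equivalent of a full estimate $\Omega(\kappa)$ times per digit of accuracy, however well connected the graph is. The result holds for fixed $N$ and $\kappa$ as $\varepsilon\to0$.

The lower bound has three difficulties:

- The players evaluate their gradients at different points. Together these points may span $\mathbb R^N$, so the evaluations cannot be treated as a few matrix–vector products.
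- Messages are arbitrary functions of the past. Each may carry a small amount of information on many future iterates.
- A fixed quadratic game can be learned once and for all, so it cannot stay hard as $\varepsilon\to0$.

For a random quadratic game, we track how much of each Lanczos vector lies in the span of each player's evaluation points. We show that this knowledge advances by only a bounded number of Lanczos steps per $N^2$ bits. We then nest independent copies of the game at shrinking scales.

***Related Works.*** Linear convergence under partial-decision information was obtained by Tatarenko, Shi and Nedić (2021), among others. Tatarenko and Nedić (2025) improved the dependence of the iteration count on the condition number to $\kappa^2$. Quantized and compressed algorithms were developed by Chen et al. (2021), Chen et al. (2022) and Ren et al. (2026). Sparse cost dependence was exploited by Salehisadaghiani and Pavel (2017) and Bianchi and Grammatico (2024). These works analyze particular algorithms. Nekouei et al. (2017) proved lower bounds for games in a different model, with noisy channels between players and system nodes. We know of no earlier result that gives (2).

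For distributed optimization, Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2021) proved bit lower bounds of the order of one transmitted solution vector per machine. These bounds do not grow with $\kappa$. The bounds of Arjevani and Shamir (2015) and Luo, Rodomanov and Stich (2026) grow with the conditioning, but count rounds under span-type assumptions. Dereziński, Epperly and Meyer (2026) and Shamir (2026) showed that linear systems need $\Omega(\kappa\ln(1/\varepsilon))$ matrix–vector products, without accounting for the bits needed to form them. A two-party bound concerns one cut of a network. On the complete graph, any given cut can be made to carry only $O(N\kappa\ln(1/\varepsilon))$ bits, a factor $N$ below (2). Our proof treats all players simultaneously.

We borrow several tools: the bidiagonal model of a Gaussian matrix (Dumitriu and Edelman, 2002), adaptive Gaussian conditioning (Bolthausen, 2014), and the completion of a martingale to a Gaussian vector (see Eldan and Lehec, 2014). Our freezing of saturated directions resembles the walk of Lovett and Meka (2015). Nesting hard instances goes back to Nemirovski and Yudin (1983).

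Section 2 states the problem. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 concludes, and two appendices contain the remaining proofs.

### 1.1 Notations and Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the unit vectors. Let $\mathbb R^J=\mathrm{span}\{e_j:j\in J\}$. The projection onto a closed convex set $\Omega$ is $T_\Omega\{\cdot\}$, and the orthogonal projector onto a subspace $U$ is $P_U$. The positive part of a symmetric matrix $\Gamma$ is $\Gamma_+$. The constants $c,C>0$, and those in $O(\cdot)$, are absolute and may change between occurrences.

We use the following standard Gaussian facts.

- Suppose linear functionals of a Gaussian vector $g$ are observed in sequence, each chosen as a Borel function of the earlier values. The conditional law of $g$ is Gaussian and is given by the same formulas as for functionals fixed in advance. If $g\sim\mathcal N(0,I/d)$ and $f$ is linear, then
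$$d\,\mathrm{Var}(f(g)\mid\text{observations})=\max_h\{2f(h)-\|h\|^2\}, \tag{3}$$
where $h$ ranges over the common kernel of the observed functionals.
- A chi-square variable satisfies
$$\Pr[\chi_r^2\ge a]\le2^{r/2}e^{-a/4}. \tag{4}$$
- Let $g\sim\mathcal N(0,\Sigma/d)$ in $\mathbb R^d$ with $\Sigma\preceq9I$. For fixed $u$ and $0<\delta\le1$, except with probability $Ce^{-c\delta^2d}$,
$$\big|\|g\|^2-\mathrm{tr}\,\Sigma/d\big|\le\delta,\qquad |u^Tg|\le\delta\|u\|. \tag{5}$$
- A $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries has norm at most $3$, except with probability $e^{-d/2}$.

## 2 Problem Statement

A game $\mathcal G(V,\Omega_i,J_i)$ consists of:

- the players $V=\{1,\dots,N\}$,
- the action sets $\Omega_i\subset\mathbb R$, with $\Omega=\prod_i\Omega_i$,
- the costs $J_i:\mathbb R^N\to\mathbb R$.

Its pseudo-gradient is $F=[F_i]_{i\in V}$, where $F_i=\partial J_i/\partial x_i$.

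**Assumption 1.** Each $\Omega_i$ is a non-empty compact interval. Each $J_i$ is continuous, and is convex and $C^1$ in $x_i$.

**Assumption 2.** For all $x,y\in\mathbb R^N$, we have $\|F(x)-F(y)\|\le\|x-y\|$ and $(x-y)^T(F(x)-F(y))\ge\kappa^{-1}\|x-y\|^2$.

There is then a unique NE $x^*$, characterized by $x^*=T_\Omega\{x^*-F(x^*)\}$ (Facchinei and Pang, 2003). Let $\mathfrak G(N,\kappa)$ be the class of such games with $\|x^*\|\le1$. The two normalizations amount to rescaling costs and actions, so $\kappa$ is the condition number and accuracy is relative to a known bound on $\|x^*\|$.

**Assumption 3.** The communication graph $G_c(V,E)$ is connected and undirected.

**Definition 1.** A *distributed algorithm* assigns a sequential program to each player. In one step, player $i$ does one of the following:

- evaluates $F_i$ exactly at a point of $\mathbb R^N$,
- sends a bit to a neighbour,
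- waits for the next bit from a specified neighbour,
- outputs $\hat x_i$ and halts.

Each step is an arbitrary Borel function of $\Omega_i$, shared randomness, and the gradient values and bits that player $i$ has obtained. The programs may depend on $G_c$, $\kappa$ and $\varepsilon$. The algorithm is *$\varepsilon$-accurate* if $\|\hat x-x^*\|\le\varepsilon$ with probability at least $2/3$ on every game of the class. We denote by $\mathsf B$ the total number of bits received and by $\mathsf Q$ the total number of evaluations.

Memory and computation are unlimited, and no span assumption is made. As usual in bit complexity, timing carries no information.

Fix the randomness, the action sets and a round-robin order of execution. The lower bound uses only two properties of the resulting process.

- **(P1)** The first $n-1$ gradient values in the network determine whether there is an $n$th evaluation, its player and point, and all bits received before it. If there is none, they determine the output, if any.
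- **(P2)** The points at which player $i$ has evaluated $F_i$ form an initial segment of a list determined by $F_i$ and by the bit string that player $i$ has received.

We call any process with these properties, with Borel dependence, a *scheme*. A scheme may include a coordinator that sees every gradient value at no cost. A point is *proposed* when it is chosen for an evaluation or is the output profile.

**Example 1 (Two-team quadratic game).** Split $2d$ players into teams $I_0,I_1$ of size $d$, with $1\in I_0$. Let

$$F(x)=Ax-b,\qquad A=\mu I+S+\nu\Xi,\qquad b=e_1,\qquad \nu=\mu^6. \tag{6}$$

The matrices $S$ and $\Xi$ vanish on pairs of players from the same team, and $S^T=-S$. The $d^2$ free entries of $S$ and the $2d^2$ free entries of $\Xi$ are independent $\mathcal N(0,1/d)$. This is a slightly perturbed, regularized zero-sum game between the teams. We call $A$ *tame* if $\|S\|,\|\Xi\|\le3$. For small $\mu$, a tame matrix satisfies $\|A\|\le4$, $x^TAx\ge\frac34\mu\|x\|^2$ and $\|A^{-1}\|\le4/(3\mu)$.

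## 3 Distributed Quantized Primal–Dual Algorithm

All players hold the same quantized estimate $\tilde x\in\mathbb R^N$. Player $i$ also holds three unquantized scalars: a primal variable $x_i$, a multiplier $w_i$ for the constraint $x_i\in\Omega_i$, and an extrapolated multiplier $\tilde w_i$. Set

$$\gamma=\tfrac1{12},\qquad \omega=\frac1{10^4\kappa},\qquad \eta_k=\sqrt{\omega(1-\omega)^k/N},\qquad n=\lceil2\omega^{-1}\ln(2/\varepsilon)\rceil .$$

An integer $m$ is encoded by $|m|$ ones, a zero and a sign bit.

**Algorithm 1.** Initialize $\tilde x(0)=0$, $x_i(0)=0$ and $w_i(0)=\tilde w_i(0)=-F_i(0)$. For $k=0,\dots,n-1$, each player $i$ performs the following steps.

1. $v_i=\tilde x_i(k)+\tilde w_i(k)-T_{\Omega_i}\{\tilde x_i(k)+\tilde w_i(k)\}$.
2. $g_i=F_i(\tilde x(k))+v_i$ and $g_i'=\tilde w_i(k)-v_i$.
3. $x_i(k+1)=x_i(k)-\gamma g_i$, $\;w_i(k+1)=w_i(k)-\gamma g_i'$ and $\tilde w_i(k+1)=w_i(k+1)-\gamma g_i'$.
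4. $m_i(k+1)$ is a nearest integer to $\big(x_i(k+1)-\gamma g_i-\tilde x_i(k)\big)/\eta_{k+1}$.
5. The $N$ integers are forwarded, in a fixed order, along a spanning tree of $G_c$. Every player sets $\tilde x(k+1)=\tilde x(k)+\eta_{k+1}m(k+1)$.

The output is $\hat x_i=T_{\Omega_i}\{x_i(n)\}$.

**Remark 1.** Steps 1–3 apply the extrapolation method of Popov (1980) to an augmented-Lagrangian map. Step 4 is a differential quantizer with a shrinking scale, as in Tsitsiklis and Luo (1987). Only the evaluation point is quantized, so the rounding error enters the Lyapunov inequality quadratically. For this reason a constant number of bits per action suffices on average, with no factor $\ln\kappa$ or $\ln N$.

**Theorem 1.** *Let Assumptions 1–3 hold, with $\|x^*\|\le1$ and $0<\varepsilon\le1$. Then Algorithm 1 returns $\hat x\in\Omega$ with $\|\hat x-x^*\|\le\varepsilon$, using*

$$\mathsf B\le34N^2n=O\big(N^2\kappa\ln(2/\varepsilon)\big),\qquad \mathsf Q=Nn .$$

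*Proof.* See Appendix A.

## 4 Communication Complexity Analysis

Our main result shows that Theorem 1 is optimal.

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $N\ge\kappa^{110}$ and $0<\varepsilon\le\kappa^{-5}$. For every graph $G_c$ and every $\varepsilon$-accurate distributed algorithm, there is a game in $\mathfrak G(N,\kappa)$ on which*

$$\mathbb E\big[\mathsf B+\kappa^{110}\,\mathsf Q\big]\ge c\,N^2\kappa\ln(1/\varepsilon). \tag{7}$$

**Remark 2.** Consider the algorithms with $\mathbb E\mathsf Q\le\kappa^{-110}N^2\ln(1/\varepsilon)$. For large $\kappa_0$, the term in $\mathsf Q$ is then at most half the right-hand side of (7). Algorithm 1 belongs to this class when $N\ge\kappa^{112}$. Hence the optimal worst-case expected number of bits in the class is (2), on every connected graph. We have not optimized the exponents.

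### 4.1 Analysis of the Quadratic Game

Throughout this subsection, $\mu$ is below a small absolute constant and $d\ge\mu^{-109}$. Put

$$\delta=\nu^3,\quad p=\delta^3d,\quad s=\lceil\mu^{-1}\ln(1/\mu)\rceil,\quad T=\lfloor s/4\rfloor,\quad B_0=\frac{Td^2}{80},\quad Q_0=\Big\lfloor\frac{\delta^6d^2}{2}\Big\rfloor. \tag{8}$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $d^Ce^{-c\delta^2d}$. Since $\delta^2d\ge d^{2/3}$, this is below $0.01$ for small $\mu$. We intersect only polynomially many such events.

**Proposition 1.** *Run any scheme on (6). Then w.o.p. $A$ is tame, and no point proposed after at most $Q_0$ evaluations and fewer than $B_0$ received bits lies within distance $\mu/4$ of $A^{-1}b$.*

The proof needs some definitions and three lemmas.

**Lanczos vectors.** Read team indices modulo 2 and let $H_k=\mathbb R^{I_k}$. Start from $q_0=b$. Let $\mathcal K_k=\mathrm{span}(q_0,\dots,q_k)$, with $\mathcal K_{-1}=\{0\}$, and let $\Pi_k$ be the projector onto $H_{k+1}\cap\mathcal K_k^\perp$. Define $y_{k+1}=\Pi_kSq_k$ and $q_{k+1}=y_{k+1}/\|y_{k+1}\|$. Then $q_k\in H_k$, and skew-symmetry gives

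$$Sq_k=\|y_{k+1}\|q_{k+1}-\|y_k\|q_{k-1}, \tag{9}$$

without the last term when $k=0$. Knowing $y_1,\dots,y_k$ is the same as knowing $S$ on $\mathcal K_{k-1}$. Given these vectors, $y_{k+1}\sim\mathcal N(0,\Pi_k/d)$. By (5), w.o.p. $|\|y_k\|-1|\le\delta$ for all $k\le2\mu^{-2}$.

**Phases.** Stop answering after $Q_0$ evaluations. An evaluation belongs to *phase* $t$ if the number of bits received before it lies in $[(t-1)d^2/80,\;td^2/80)$. Let $n_t$ be the number of evaluations in phases $1,\dots,t$, with $n_0=0$. By (P1), $n_t$ is a stopping time.

A player is *light* in phase $t$ if it receives at most $d/20$ bits between the first and last evaluations of that phase. At most $d/4$ players are not light.

Let $L_j(t)$ be the span of player $j$'s evaluation points in phases $1,\dots,t$, after projecting them onto the coordinates of the opposing team. Player $j$ is *regular* at $t$ if $\dim L_j(t)\le p$. At most $\delta^3d$ players are not regular.

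**Progress.** For $j\in I_{k+1}$ and $J\subset I_k$, define

$$U_j(k,t,J)=L_j(t)+\mathbb R^J+\mathcal K_{k-1},\qquad a_j(k,t)=\max_{|J|\le p}\|P_{U_j(k,t,J)}\,q_k\|^2 . \tag{10}$$

There are at most $(e/\delta^3)^{p}\le e^{\delta^2d/20}$ admissible sets $J$. Let $\bar a(k,t)$ be the average of $a_j(k,t)$ over $j\in I_{k+1}$. Let $\mathcal A(k,t,h)$ be the event that at most $\delta d$ of these players have $a_j(k,t)>h$.

**Conditional law of the next vector.** Fix $k\le2s$, write $y=y_{k+1}$, and work in $H_{k+1}\cong\mathbb R^d$. Let $\mathcal F_n$ be generated by $y_1,\dots,y_k$ and the first $n$ gradient values. By (P1) and adaptive conditioning,

$$y\mid\mathcal F_n\sim\mathcal N\Big(\hat y_n,\frac{\Pi_k-\Gamma_n}{d}\Big),\qquad \hat y_n=\frac1{\sqrt d}\sum_{l\le n}v_l\xi_l,\qquad \Gamma_n=\sum_{l\le n}v_lv_l^T\preceq I. \tag{11}$$

Here $v_l$ is $\mathcal F_{l-1}$-measurable, and the innovation $\xi_l$ is $\mathcal F_l$-measurable and standard normal given $\mathcal F_{l-1}$. For redundant or absent evaluations, we take $v_l=0$ and adjoin an independent $\xi_l$. We call any finite sum of this form a *Gaussian sum with variation* $\sum_lv_lv_l^T$.

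For a player $i\in I_k$ we also use the *$i$-enlarged filtration*. In it, row $i$ of $A$ is revealed by $d$ extra evaluations before the scheme starts. These evaluations are included in the sums in (11). They do not alter the scheme, the phases or the quantities (10).

**Lemma 1.** *Let $m\in\mathbb R^d$ be a Gaussian sum with variation $\Gamma$.*

*(i) Suppose $\Gamma\preceq D$, where $D$ is known at the starting time. Let $g$ have law $\mathcal N(0,(D-\Gamma)/d)$ given the whole history. Then $m+g$ has law $\mathcal N(0,D/d)$ given the starting information.*

*(ii) If $\Gamma\preceq9I$, then w.o.p. $\|m\|^2\le\mathrm{tr}\,\Gamma/d+\delta$.*

*Proof.* See Appendix B.

The next lemma says that, up to a small total error, the network learns coordinate $j$ of $y_{k+1}$ only to the extent that player $j$ itself has probed $q_k$.

**Lemma 2.** *In the plain filtration and in each $i$-enlarged one, every orthogonal projector $R$ in $H_{k+1}$ satisfies*

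$$\mathrm{tr}(R\,\Gamma_{n_t})\le\sum_{j\in I_{k+1}}R_{jj}\,a_j(k,t)+2\delta d. \tag{12}$$

*Proof.* For each player $l$, let $P_l$ be the projector onto $L_l(t)$. In the enlarged case, replace $P_i$ by the projector onto $H_{k+1}$. The ranks sum to at most $Q_0+d\le\delta^6d^2$. For $j\in I_{k+1}$ put

$$J_j=\{l\in I_k:\|P_le_j\|>\delta\},\qquad z_j=q_k-P_{U_j(k,t,J_j)}q_k,\qquad \alpha_j=1-\|z_j\|^2 .$$

We have $\sum_j|J_j|\le\delta^{-2}\sum_l\mathrm{tr}P_l\le\delta^4d^2$. Hence $|J_j|\le p$, and so $\alpha_j\le a_j(k,t)$, for all but $\delta d$ players. The vector $z_j$ lies in $H_k$, vanishes on $J_j$, and is orthogonal to $L_j(t)$ and $\mathcal K_{k-1}$. Also $z_j^Tq_k=1-\alpha_j$. Let $W=\mathrm{diag}(1-\alpha_j)$.

For $u\in H_{k+1}$, define a perturbation $(\dot S,\dot\Xi)$ of the Gaussian data by

$$X=\sum_ju_je_jz_j^T,\qquad Y=\Pi_kX,\qquad \dot S=Y-Y^T,\qquad e_l^T\dot\Xi=-\nu^{-1}e_l^T\dot SP_l\quad\text{for all }l .$$

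It has the block structure required in (6). Moreover, $\dot S$ vanishes on $\mathcal K_{k-1}$ and $e_l^T(\dot S+\nu\dot\Xi)P_l=0$ for every $l$. So it lies in the kernel of all observations.

We have $\dot Sq_k=\Pi_kWu$. The free entries of $\dot S$ have squared norm $\|Y\|_F^2\le\|X\|_F^2=u^TWu$. Thus (3) gives

$$u^T(\Pi_k-\Gamma_{n_t})u\ge2u^T\Pi_kWu-u^TWu-\|\dot\Xi\|_F^2. \tag{13}$$

Since $e_j^TXP_j=0$ for $j\in I_{k+1}$, treating the rows of the two teams separately yields

$$\nu^2\|\dot\Xi\|_F^2\le3\|X-Y\|_F^2+2\sum_{l\in I_k}\|P_lXe_l\|^2 .$$

For $u=e_j$, the first norm is at most $\|e_j-\Pi_ke_j\|$, and the sum equals $\sum_l(z_j)_l^2\|P_le_j\|^2\le\delta^2$. On $H_{k+1}$, the projector $I-\Pi_k$ has rank at most $k$. Hence the positive semidefinite form $u\mapsto\|\dot\Xi\|_F^2$ has trace at most $\nu^{-2}(3k+2\delta^2d)$.

Sum (13) over an orthonormal basis of the range of $R$, and use $\mathrm{tr}(R\Pi_kW)\ge\mathrm{tr}(RW)-k$. This gives

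$$\mathrm{tr}(R\Gamma_{n_t})\le\sum_jR_{jj}\alpha_j+2k+\nu^{-2}(3k+2\delta^2d).$$

By (8), the last two terms total at most $\delta d$. Replacing $\alpha_j$ by $a_j(k,t)$ costs at most another $\delta d$. $\blacksquare$

We now show that a light player captures only a fixed fraction of what the network can have learned during a phase. The coefficients of $h$ and $h'$ below sum to one. This is essential, since any larger constant would amplify the errors exponentially over the phases.

**Lemma 3.** *Fix $k\le2s$, $t\le T$ and numbers $0\le h\le h'\le2$. W.o.p. the following hold for every player $i\in I_k$ that is regular at $t$.*

*(i) $a_i(k+1,t)\le\bar a(k,t)+C\delta$. If $t=0$, then $a_i(k+1,0)\le C\delta$.*

*(ii) Suppose $t\ge1$, the events $\mathcal A(k,t-1,h)$ and $\mathcal A(k,t,h')$ occur, and $i$ is light in phase $t$. Then*

$$a_i(k+1,t)\le\tfrac34h+\tfrac14h'+C\nu .$$

*Proof.* In either filtration, the subspaces $U=U_i(k+1,t,J)$ are $\mathcal F_{n_t}$-measurable. They have dimension at most $3p-1$ when $i$ is regular. By (4), (11) and a union bound over $J$, w.o.p.

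$$\|P_U(y-\hat y_{n_t})\|\le\delta\quad\text{for all admissible }J. \tag{14}$$

In the plain filtration, Lemma 1(ii) and Lemma 2 with $R=I$ give $\|\hat y_{n_t}\|^2\le\bar a(k,t)+3\delta$ w.o.p. Also $\hat y_0=0$. Together with (14) and $\|y\|\ge1-\delta$, this proves (i).

For (ii), use the $i$-enlarged filtration. Superscripts $-$ and $+$ refer to the times $n_{t-1}$ and $n_t$. Apply Lemma 2 to the projectors onto the positive eigenspaces of $\Gamma^--hI$ and $\Gamma^+-h'I$. On the two assumed events,

$$\mathrm{tr}(\Gamma^--hI)_+\le3\delta d,\qquad \mathrm{tr}(\Gamma^+-h'I)_+\le3\delta d. \tag{15}$$

*Step 1: few subspaces are possible.* The field $\mathcal F^-$ determines $F_i$, whether phase $t$ is empty, and the bits received before its first evaluation. A light player receives one of at most $2^{d/20+1}$ strings during the phase. By (P2), each string allows at most $d+1$ subspaces $L_i(t)$, since the spans of the initial segments form a chain.

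Hence there is an $\mathcal F^-$-measurable family $\mathcal U$ that contains every $U_i(k+1,t,J)$ whenever $i$ is light and regular. Its members have dimension at most $3p-1$, and

$$|\mathcal U|\le2^{d/20+1}(d+1)\,e^{\delta^2d/20}.$$

The function $\varphi(z)=\max_{U\in\mathcal U}\|P_Uz\|$, taken as $0$ if $\mathcal U$ is empty, is convex and 1-Lipschitz.

*Step 2: splitting the new information.* Define the $\mathcal F^-$-measurable quantities

$$\Sigma=(hI-\Gamma^-)_+,\qquad \sigma=h'-h+\nu,\qquad D=\Sigma+\sigma I .$$

Then $\nu I\preceq D\preceq3I$ and $\Gamma^-+D\succeq(h'+\nu)I$.

Start with $\Gamma'_{n_{t-1}}=0$, and write $Z_n=\ker(D-\Gamma'_n)$. For $n_{t-1}<n\le n_t$ set

$$v_n'=\beta_n(I-P_{Z_{n-1}})v_n,\qquad \Gamma_n'=\Gamma_{n-1}'+v_n'v_n'^T,\qquad v_n''=v_n-v_n',$$

where $\beta_n$ is the largest number in $[0,1]$ for which $\Gamma'_n\preceq D$. These vectors are $\mathcal F_{n-1}$-measurable. They define Gaussian sums $m'$ and $m''$ with $\hat y^+=\hat y^-+m'+m''$. The variation of $m'$ is at most $D$, and that of $m''$ is at most $2I+2D\preceq9I$.

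The subspaces $Z_n$ increase, and they increase strictly whenever $\beta_n<1$. With $Z=Z_{n_t}$ and $\|v_n\|\le1$, it follows that

$$\sum_n\|v_n''\|^2\le\sum_n\|P_Zv_n\|^2+\dim Z\le2\dim Z .$$

A unit vector $z\in Z_n\cap Z_{n-1}^\perp$ satisfies $z^Tv_l'=\beta_lz^Tv_l$ for $n_{t-1}<l\le n$. Therefore

$$z^TDz=z^T\Gamma_n'z\le z^T(\Gamma^+-\Gamma^-)z,$$

which implies $z^T(\Gamma^+-h'I)z\ge\nu$. The space $Z$ has an orthonormal basis of such vectors. So (15) gives $\dim Z\le3\delta d/\nu=3\nu^2d$. By Lemma 1(ii), w.o.p. on the assumed events,

$$\|m''\|^2\le6\nu^2+\delta\le7\nu^2. \tag{16}$$

*Step 3: comparison with a Gaussian vector.* Define the $\mathcal F^-$-measurable threshold $\tau>0$ by

$$\tau^2=\mathrm{tr}(\Gamma^-+\Sigma)/d+\sigma/4+3\delta .$$

Complete $m'$ by a vector $g$ as in Lemma 1(i). By convexity, $\varphi(z)\le\max\{\varphi(z+g),\varphi(z-g)\}$, and $g$ is conditionally symmetric. Hence

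$$\Pr[\varphi(\hat y^-+m')>\tau]\le2\Pr[\varphi(\hat y^-+g_1+g_2)>\tau], \tag{17}$$

where, given $\mathcal F^-$, the vectors $g_1\sim\mathcal N(0,\Sigma/d)$ and $g_2\sim\mathcal N(0,\sigma I/d)$ are independent.

Put $u=\hat y^-+g_1$. This is a Gaussian sum with variation $\Gamma^-+\Sigma\preceq2I$. So w.o.p. $\|u\|^2\le\mathrm{tr}(\Gamma^-+\Sigma)/d+\delta$. For $U\in\mathcal U$, let $U'=U+\mathbb Ru$. Then

$$\|P_U(u+g_2)\|^2\le\|P_{U'}(u+g_2)\|^2=\|u\|^2+2u^Tg_2+\|P_{U'}g_2\|^2 .$$

W.o.p. $|u^Tg_2|\le\delta$. By (4), the probability that $\|P_{U'}g_2\|^2>\sigma/4$ for some $U\in\mathcal U$ is at most

$$|\mathcal U|\,2^{3p/2}e^{-d/16}\le e^{-d/50}.$$

Thus (17) shows that $\varphi(\hat y^-+m')\le\tau$ w.o.p.

Finally, $\Gamma^-+\Sigma=hI+(\Gamma^--hI)_+$. So (15) gives $\tau^2\le h+\sigma/4+6\delta$. By (14) and (16),

$$a_i(k+1,t)\le\frac{(\tau+3\nu+\delta)^2}{(1-\delta)^2}\le h+\frac{h'-h}4+C\nu. \qquad\blacksquare$$

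*Proof of Proposition 1.* Suppose $\mathcal A(k,t-1,h)$ and $\mathcal A(k,t,h')$ occur. Lemma 3(ii) applies to the regular light players. The regular players that are not light number at most $d/4$, and Lemma 3(i) bounds their progress by $h'+C\delta$. At most $\delta^3d$ players are not regular. Averaging gives, w.o.p.,

$$\bar a(k+1,t)\le\tfrac12(h+h')+C\nu .$$

Applying Lemma 3(i) at level $k+1$ now yields $\mathcal A\big(k+2,t,\tfrac12(h+h')+C_1\nu\big)$, for a large absolute constant $C_1$.

Let $h_{r,t}=\Pr[\mathrm{Bin}(r,\tfrac12)\le t]+C_1r\nu$. For $r\le s$ these numbers are at most $2$ and nondecreasing in $t$. They satisfy

$$h_{r+1,t}=\tfrac12(h_{r,t-1}+h_{r,t})+C_1\nu .$$

The event $\mathcal A(2r,t,h_{r,t})$ is trivial for $r=0$, and follows from Lemma 3(i) for $t=0$, $r\ge1$. By induction, w.o.p. it holds for all $r\le s$ and $t\le T$. Hoeffding's inequality then gives

$$\bar a(2s,T)\le e^{-s/8}+C_1s\nu+\delta=O(s\nu).$$

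Take $k=2s$ in (11). By Lemmas 1 and 2 and the monotonicity of $\Gamma_n$, w.o.p. $\|\hat y_n\|^2=O(s\nu)$ for all $n\le n_T$. A point $x$ as in the proposition is proposed after some $n\le n_T$ evaluations and is $\mathcal F_n$-measurable. By (5) and a union bound over $n\le Q_0$, w.o.p. every such point satisfies

$$|q_{2s+1}^Tx|\le C\sqrt{s\nu}\,\|x\|. \tag{18}$$

It remains to locate $A^{-1}b$. W.o.p. $A$ is tame. Let $\rho\in(0,1)$ solve $\rho^{-1}-\rho=\mu$, so that $e^{-\mu/2}\le\rho\le e^{-\mu/3}$. With $K=\lceil\mu^{-2}\rceil\ge2s+1$, put

$$x'=\sum_{k=0}^K\rho(-\rho)^kq_k .$$

If all norms in (9) were $1$, then $(\mu I+S)x'-b$ would have components only along $q_K$ and $q_{K+1}$, each of size at most $\rho^K$. Therefore

$$\|Ax'-b\|\le2\rho^K+2(K+1)\delta+3\nu\sqrt{K+1}=O(\mu^5).$$

It follows that $\|x'-A^{-1}b\|=O(\mu^4)$ and

$$|q_{2s+1}^TA^{-1}b|\ge\rho^{2s+2}-O(\mu^4)\ge\mu/2 .$$

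A point $x$ within $\mu/4$ of $A^{-1}b$ thus has $|q_{2s+1}^Tx|\ge\mu/4$ and $\|x\|\le2/\mu$. For such a point, the right-hand side of (18) is $O(\mu^{3/2}\sqrt{\ln(1/\mu)})<\mu/4$. Hence it cannot have been proposed. $\blacksquare$

**Remark 3.** Proposition 1 needs a limit on the evaluations. With $d$ evaluations, each player learns its row of $A$. On the complete graph, the rows can be sent to one player, and the solution returned, with $O(d^2\ln(d/\mu))$ bits. This is far below $B_0$ when $d$ is polynomial in $1/\mu$.

### 4.2 Extension to Arbitrary Accuracy

We hide a fresh quadratic game in a small ball around the equilibrium of the previous one. Let $A_1,\dots,A_\Lambda$ be tame and let $\lambda=\mu^5$. Starting from $o_0=0$, define

$$o_\ell=o_{\ell-1}+\lambda^{\ell-1}A_\ell^{-1}b,\qquad \Phi_\ell(x)=A_\ell(x-o_{\ell-1})-\lambda^{\ell-1}b=A_\ell(x-o_\ell).$$

Let $\mathcal B_\ell$ be the closed ball with centre $o_\ell$ and radius $\lambda^{\ell-1}\mu/4$.

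**Lemma 4.** *The balls $\mathcal B_\ell$ are nested, and there are maps $F^{(1)}=\Phi_1,F^{(2)},\dots,F^{(\Lambda)}$ with the following properties.*

*(i) Each $F^{(\ell)}$ is $80$-Lipschitz and $(\mu/2)$-strongly monotone, and equals $\Phi_\ell$ on $\mathcal B_\ell$.*

*(ii) $F^{(\Lambda)}=F^{(\ell)}$ outside $\mathcal B_\ell$.*

*(iii) $F_i^{(\ell)}(x)$ is a Borel function of $x$, $A_1,\dots,A_{\ell-1}$ and the $i$th coordinate of $\Phi_\ell(x)$.*

*Proof.* See Appendix B.

*Proof of Theorem 2.* Let $\mu=160/\kappa$, $d=\lfloor N/2\rfloor$ and

$$\Lambda=\Big\lfloor\frac{\ln(1/\varepsilon)}{5\ln(1/\mu)}\Big\rfloor\ge1 .$$

Draw $A_1,\dots,A_\Lambda$ independently from (6), conditioned on being tame. The zero of $F^{(\Lambda)}$ is $o_\Lambda$, and $\|o_\Lambda\|\le r_0:=2/\mu$. Define

$$F(x)=\frac{F^{(\Lambda)}(r_0x)}{80r_0},\qquad J_i(x)=\int_0^{x_i}F_i(z,x_{-i})\,dz,\qquad \Omega_i=[-1,1].$$

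If $N$ is odd, add a player with cost $x_N^2/2$. By Lemma 4(i), this game belongs to $\mathfrak G(N,\kappa)$. Fix the randomness of the algorithm and view it, after rescaling, as a scheme run on $F^{(\Lambda)}$.

Stage 1 begins at the start. Stage $\ell$ ends, and stage $\ell+1$ begins, when a point of $\mathcal B_\ell$ is first proposed, before that point is answered. Call a stage *cheap* if it ends after using fewer than $B_0$ bits and at most $Q_0$ evaluations.

Condition on $A_1,\dots,A_{\ell-1}$. By Lemma 4(ii), they determine whether stage $\ell$ begins, and the whole history up to that moment. During the stage, the answers are those of $F^{(\ell)}$. By Lemma 4(iii), each answer is obtained from one evaluation of $A_\ell x'-b$ by the same player, where $x=o_{\ell-1}+\lambda^{\ell-1}x'$.

The continuation of the run on $F^{(\ell)}$ is therefore a scheme for (6). The stage ends when this scheme proposes a point within $\mu/4$ of $A_\ell^{-1}b$. By Proposition 1, the stage is cheap with probability at most $0.01/0.99<0.02$.

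If $\|\hat x-x^*\|\le4\varepsilon$, then the rescaled output lies in $\mathcal B_\Lambda$, because $4\varepsilon r_0\le8\mu^{5\Lambda-1}\le\lambda^{\Lambda-1}\mu/4$. In that case all $\Lambda$ stages end. Different stages use disjoint bits and evaluations, so

$$\mathbb E\Big[\frac{\mathsf B}{B_0}+\frac{\mathsf Q}{Q_0}\Big]\ge\Lambda\big(\Pr[\|\hat x-x^*\|\le4\varepsilon]-0.02\big). \tag{19}$$

After averaging over the randomness of the algorithm, the right-hand side is at least $\Lambda/2$. By (8), $B_0/Q_0\le\kappa^{110}$ and $B_0\Lambda\ge cN^2\kappa\ln(1/\varepsilon)$. Hence (7) holds on average over the random game, and therefore for some game. $\blacksquare$

### 4.3 Games with Networked Structure

Suppose each $J_i$ depends only on $x_i$ and on the actions of the neighbours of $i$ in a known undirected *interference graph* $G_I$. It is then natural to let each player keep only the estimates it uses. We show that this is optimal in the worst case over interference graphs of a given degree.

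**Corollary 1.** *Let $\kappa$ and $\varepsilon$ be as in Theorem 2, and let $\Delta$ be an integer with $\kappa^{110}\le\Delta\le N$.*

*(i) If $G_I\subseteq G_c$ has maximum degree at most $\Delta$, then $O(N\Delta\kappa\ln(1/\varepsilon))$ bits and $O(N\kappa\ln(1/\varepsilon))$ evaluations suffice.*

*(ii) There is a graph $G_I$ of maximum degree at most $\Delta$ with the following property. For every $G_c$, every algorithm that is $\varepsilon$-accurate on the games of $\mathfrak G(N,\kappa)$ with this interference graph has $\mathbb E[\mathsf B+\kappa^{110}\mathsf Q]\ge cN\Delta\kappa\ln(1/\varepsilon)$ on one of them.*

*Proof.* For (i), send each integer in Algorithm 1 only to the sender's neighbours in $G_I$. The iterates do not change, and the codewords have total length at most $34Nn$ by Appendix A.

For (ii), let $G_I$ consist of $m=\lfloor N/\Delta\rfloor$ disjoint cliques of size $\Delta$, with the remaining players isolated and given cost $x_i^2/2$. On each clique place an independent copy of the random game from Theorem 2, scaled so that its equilibrium has norm at most $m^{-1/2}$.

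If the total error is at most $\varepsilon$, then at least $15/16$ of the cliques have error at most $4\varepsilon m^{-1/2}$. So the probability in (19), averaged over the cliques, is at least $5/8$. Given the other copies, the process restricted to one clique is a scheme. Thus (19) holds for the bits received and evaluations made by the players of that clique. Summing over the cliques proves the claim. $\blacksquare$

## 5 Conclusions

We determined the bit complexity of gradient-based NE seeking in large strongly monotone games under partial-decision information. Within the evaluation budget of Remark 2, it is $\Theta(N^2\kappa\ln(1/\varepsilon))$ on every connected graph. Estimates can be compressed to a constant number of bits per action and iteration on average. Beyond that, sketching, infrequent refreshing and central coordination save at most a constant factor in the worst case.

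Three questions remain open: (1) the complexity when $N$ is not large compared with $\kappa$; (2) whether order $N$ evaluations per player and per digit reduce communication in general nonlinear games, as they do in quadratic ones; and (3) the complexity for each individual pair of interference and communication graphs.

## Appendix A. Proof of Theorem 1

For $z=(x,w)$, let $v=x+w-T_\Omega\{x+w\}$ and

$$M(z)=\big(F(x)+v,\;w-v\big).$$

The point $z^*=(x^*,-F(x^*))$ is a zero of $M$, with $v^*=w^*$. Since $M(z)=(F(x),w)+(v,-v)$, the map $M$ is $3$-Lipschitz.

Firm nonexpansiveness of $I-T_\Omega$ gives $(v-v^*)^T(x-x^*+w-w^*)\ge\|v-v^*\|^2$. Hence

$$M(z)^T(z-z^*)\ge\kappa^{-1}\|x-x^*\|^2+\|v-w\|^2. \tag{A.1}$$

The two components of $M(z)$ add up to $F(x)-F(x^*)+w-w^*$. Therefore

$$\|z-z^*\|\le2\|x-x^*\|+\sqrt2\,\|M(z)\|. \tag{A.2}$$

Write $z_k=(x(k),w(k))$, $\tilde z_k=(\tilde x(k),\tilde w(k))$ and $M_k=M(\tilde z_k)$. Algorithm 1 reads

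$$z_{k+1}=z_k-\gamma M_k,\qquad \tilde z_{k+1}=z_{k+1}-\gamma M_k+\zeta_{k+1},\qquad \|\zeta_k\|^2\le\tfrac14\omega(1-\omega)^k,$$

where $\zeta_k$ is the rounding error. Define

$$u_k=z_k-\tilde z_k,\quad f_k=\tilde z_k-z_{k+1},\quad D_k=\|u_k\|^2+\|f_{k-1}\|^2,\quad \mathcal V_k=\|z_k-z^*\|^2+\|f_{k-1}\|^2 .$$

For $k\ge1$ we have $\tilde z_k-\tilde z_{k-1}=-u_k-f_{k-1}$ and $f_k=\gamma(M_k-M_{k-1})+\zeta_k$. Since $3\gamma=1/4$,

$$\|\tilde z_k-\tilde z_{k-1}\|^2\le2D_k,\qquad \|f_k\|^2\le\tfrac14D_k+2\|\zeta_k\|^2. \tag{A.3}$$

Expanding the square, with $\gamma M_k=u_k+f_k$, gives

$$\|z_{k+1}-z^*\|^2=\|z_k-z^*\|^2-2\gamma M_k^T(\tilde z_k-z^*)-\|u_k\|^2+\|f_k\|^2 .$$

By (A.1) and (A.3),

$$\mathcal V_{k+1}\le\mathcal V_k-\frac1{6\kappa}\|\tilde x(k)-x^*\|^2-\frac12D_k+4\|\zeta_k\|^2. \tag{A.4}$$

Next, (A.2) at $\tilde z_k$ yields

$$\|z_k-z^*\|\le2\|\tilde x(k)-x^*\|+18\|u_k\|+17\|f_k\| .$$

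By Cauchy–Schwarz and (A.3),

$$\mathcal V_k\le800\big(\|\tilde x(k)-x^*\|^2+D_k+2\|\zeta_k\|^2\big).$$

Substituting in (A.4), and using $\kappa\ge1$, we obtain

$$\mathcal V_{k+1}\le(1-2\omega)\mathcal V_k-\tfrac13D_k+5\|\zeta_k\|^2 .$$

With $\bar{\mathcal V}_k=\mathcal V_k/(1-\omega)^k$ and $\bar D_k=D_k/(1-\omega)^k$, this becomes

$$(1-\omega)\bar{\mathcal V}_{k+1}\le(1-2\omega)\bar{\mathcal V}_k-\tfrac13\bar D_k+\tfrac54\omega. \tag{A.5}$$

Initially $\|z_0-z^*\|\le\sqrt2$ and $\|f_0\|=\gamma\|M_0\|\le\sqrt2/4$, so $\bar{\mathcal V}_1\le4$. By (A.5), $\bar{\mathcal V}_k\le4$ for all $k\ge1$. Hence

$$\|\hat x-x^*\|^2\le4(1-\omega)^n\le\varepsilon^2 .$$

Summing (A.5) gives $\sum_{k=1}^n\bar D_k\le3(4+\tfrac54\omega n)$. By (A.3), $\|m(k)\|^2\le2D_k/\eta_k^2=2N\bar D_k/\omega$. Since $n\ge1/\omega$,

$$\sum_{k=1}^n\|m(k)\|^2\le32Nn .$$The codeword of an integer $m$ has $|m|+2\le m^2+2$ bits, so all codewords together have at most $34Nn$ bits. Each is received once by each of the other $N-1$ players. The code is prefix-free and the order is fixed, so no addresses are needed. $\blacksquare$

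## Appendix B. Proofs of Lemmas 1 and 4

**Proof of Lemma 1.** For fixed $u$, the variable $\exp(u^Tm-u^T\Gamma u/(2d))$ is the terminal value of a martingale started at $1$. Integrating over $g$ first, the conditional expectation of $e^{u^T(m+g)}$ is therefore $e^{u^TDu/(2d)}$. This proves (i).

For (ii), take $D=9I$. Apply (5) with $\delta/20$ to $m+g$, and to $g$ conditionally on the history. W.o.p.

$$\big|\|m+g\|^2-9\big|\le\tfrac\delta{20},\qquad \big|\|g\|^2-9+\mathrm{tr}\,\Gamma/d\big|\le\tfrac\delta{20},\qquad |m^Tg|\le\tfrac\delta{20}\|m\| .$$

The first two bounds give $\|m\|\le7$. The claim follows from $\|m\|^2=\|m+g\|^2-\|g\|^2-2m^Tg$. $\blacksquare$

**Proof of Lemma 4.** We use two continuous piecewise linear functions on $[0,\infty)$.

- The function $\chi$ equals $1$ on $[0,2]$, is linear on $[2,3]$, and vanishes on $[3,\infty)$.
- The function $\psi(u)$ vanishes on $[0,1]$ and equals $u-1$ on $[1,3]$. It then decreases with slope $-\mu/200$, and vanishes from $u=3+400/\mu$ on.

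Let $r_\ell=\lambda^{\ell-1}\mu^3$, $u=\|x-o_\ell\|/r_\ell$ and $\theta=(x-o_\ell)/\|x-o_\ell\|$. Define

$$F^{(\ell+1)}(x)=F^{(\ell)}(x)+\chi(u)\big(\Phi_{\ell+1}(x)-\Phi_\ell(x)\big)+50\,r_\ell\,\psi(u)\,\theta,$$

where the last term is zero near $o_\ell$. Property (iii) is immediate.

The modification is supported in $\mathcal B_\ell$, since $\mu^3(3+400/\mu)<\mu/4$. The ball $\mathcal B_{\ell+1}$ lies within distance $2\lambda^\ell/\mu\le r_\ell$ of $o_\ell$. This proves the nesting and (ii). It also shows, by induction, that $F^{(\ell+1)}=\Phi_{\ell+1}$ on $\mathcal B_{\ell+1}$.

Inside $\mathcal B_\ell$, away from finitely many spheres, the Jacobian of $F^{(\ell+1)}$ is

$$\big[(1-\chi)A_\ell+\chi A_{\ell+1}\big]+\frac{\chi'}{r_\ell}(\Phi_{\ell+1}-\Phi_\ell)\theta^T+50\Big[\psi'\theta\theta^T+\frac\psi u(I-\theta\theta^T)\Big].$$

We bound the three terms separately.

- The first has norm at most $4$, and its symmetric part is at least $\frac34\mu I$.
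- The second is nonzero only for $2<u<3$. There $\Phi_{\ell+1}-\Phi_\ell=(A_{\ell+1}-A_\ell)(x-o_\ell)-\lambda^\ell b$ has norm at most $25r_\ell$, so the term has norm at most $25$.
- The third is symmetric with norm at most $50$. It is at least $25I$ for $2<u<3$, and at least $-\frac14\mu I$ everywhere.

Thus the Jacobian has norm at most $80$ and symmetric part at least $\frac12\mu I$. Outside $\mathcal B_\ell$ the same holds by induction. The map is continuous, and a segment meets each sphere at most twice. Integrating along segments proves (i). $\blacksquare$
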